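\documentclass[pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Clustering without condensation near the threshold of model RB: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Model RB is a random constraint satisfaction problem with $N$ variables, domains of size $N^\alpha$ and constraints of fixed arity $k\ge2$. Xu, Zhang, Liu and Gong showed that, at densities slightly below the satisfiability threshold, its solutions form exponentially many well-separated groups and do not condense. We give a short, self-contained proof under the condition $\alpha>1/k$, which their argument inherits from the second moment theorem of Xu and Li. A single count of sequences of solutions gives the separation, the size of the clusters and, together with a geometric series, the number of solutions. The proof works for every constraint tightness $0<p<1$. In the same regime it shows that each cluster has only $N^{o(N)}$ solutions, which determines the growth rate of the number of clusters.
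\end{abstract}

\maketitle

\section{Introduction}

In a constraint satisfaction problem (CSP) one looks for values of $N$ variables that avoid a list of local prohibitions. When the prohibitions are random, the geometry of the set of solutions depends on their density. For problems such as random $K$-SAT with large $K$, the cavity method predicts that the solutions first break into many clusters, then condense on a few of them, and finally disappear \cite{MPZ,KMRSZ}.

Rigorous work on clustering goes back to M\'ezard, Mora and Zecchina \cite{MMZ} and to Achlioptas and Ricci-Tersenghi \cite{AR}. They exclude pairs of solutions at intermediate distances by a first moment bound, and deduce that the solutions fall into separated groups.

Model RB, introduced by Xu and Li \cite{XL}, is a random CSP whose domains grow polynomially with $N$. Xu and Li located its satisfiability threshold by a second moment calculation, and Liu, Xu and Zhou later extended that calculation to more parameters \cite{LXZ}. Cavity computations suggested that the model has no condensed phase \cite{ZZZX}. Xu, Zhang, Liu and Gong \cite{XZLG} then proved that exponentially many separated clusters persist up to the threshold. Their proof combines the theorem of Xu and Li, an analysis of the annealed entropy of pairs of solutions, and an iterative splitting of the solution set. The same scheme has since been applied to model $d$-$k$-CSP \cite{XGZ} and to planted model RB \cite{XZ}.

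Here we prove the result of \cite{XZLG} from the definition of the model, using only the inequalities of Markov, Chebyshev and Hoeffding. The paper makes two contributions.
\begin{itemize}
\item \emph{A simpler argument.} There are of order $N\ln N$ constraints but only $2^N$ sets of variables, so every set meets about its expected share of the constraints. Once this is known, each further solution in a list multiplies the first moment by a factor whose exponent is one convex polynomial. This replaces the expansion of pair probabilities, Stirling's formula, the study of the annealed entropy and the case distinction on $\alpha$ in \cite{XL,XZLG}.
\item \emph{A sharper conclusion.} For $\alpha>1/k$ and densities near the threshold, the same argument removes the assumption $p<1-1/k$ on the tightness. It also lowers the bound on the size of a cluster from about the square root of the number of solutions to $N^{o(N)}$.
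\end{itemize}

Several ingredients come from earlier work. The passage from forbidden distances to separated regions is that of \cite{MMZ,AR}. Listing solutions and charging each for what it adds to its predecessors is the device used by Wein \cite{Wein} for independent sets, and in a related form by Bresler and Huang \cite{BH} for $K$-SAT. They use it to obstruct algorithms, whereas we use it to bound clusters. Restricting a second moment to a typical event is standard, and our cutoff for very small overlaps is the one in \cite{XL}.

Section~\ref{sec:model} defines the model and recalls the result to be proved. Section~\ref{sec:main} contains the theorem and its proof, and Sec.~\ref{sec:end} discusses it. The Appendix checks that the theorem contains the bounds of \cite{XZLG}.

\section{Model RB and its phase transitions}\label{sec:model}

Fix an integer $k\ge2$ and constants $\alpha>0$, $r>0$ and $0<p<1$. There are $N$ variables, each with a domain $D$ of size $d=N^\alpha$. An instance consists of $M=rN\ln N$ independent constraints, each drawn in two independent steps.
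\begin{enumerate}
\item Its \emph{scope} is a uniformly random choice of $k$ distinct variables.
\item Its \emph{forbidden set} is a uniformly random subset of $D^k$ of size $pd^k$.
\end{enumerate}
As usual we treat $d$, $M$ and $pd^k$ as integers. An assignment $\sigma\in D^N$ is a \emph{solution} if it gives no scope a forbidden tuple. Let $\mathcal S$ be the set of solutions and $X=|\mathcal S|$. We write w.h.p.\ for ``with probability tending to $1$ as $N\to\infty$''.

Put
\[
q=1-p,\qquad r^*=-\frac{\alpha}{\ln q},\qquad \theta=\frac{r}{r^*},
\]
so that $q^M=d^{-\theta N}$. Whatever the scopes are, a given assignment is a solution with probability $q^M$. Hence
\begin{equation}\label{eq:mean}
\E(X\mid\text{scopes})=\mu:=d^{(1-\theta)N}.
\end{equation}
For $r>r^*$ there is therefore w.h.p.\ no solution. We need two more facts about a single constraint:
\begin{align}
P(\text{$t$ given distinct tuples are all allowed})&\le q^t,\label{eq:tuples}\\
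P(\text{the scope lies in a given set of $s$ variables})&\le (s/N)^k.\label{eq:scope}
\end{align}
Both hold because, in sampling without replacement, each success makes the next one no more likely.

Xu and Li \cite{XL} proved that $\E(X^2)\sim\mu^2$ for $r<r^*$, provided that $\alpha>1/k$ and $p\le1-1/k$. Under these conditions $r^*$ is thus the satisfiability threshold. Ref.~\cite{XZLG} assumes $p<1-1/k$, and takes on the condition $\alpha>1/k$ implicitly by quoting this theorem; both conditions are explicit in the sequel \cite{XZ}. Its result is expressed through the annealed pair entropy
\begin{equation}\label{eq:f}
f(x)=\alpha(1+x)+r\ln\left[q^2+pq(1-x)^k\right],
\end{equation}
and concerns the densities $r<r^*$ at which $f$ has two zeros $x_1<x_2$ in $[0,1]$. It says that w.h.p.\ $X>\mu/N$, that no two solutions have distance between $x_1N$ and $x_2N$, and that $\mathcal S$ splits into regions of diameter at most $x_1N$ and mutual distance at least $(x_2-x_1)N$. Each region has at most $N\sqrt\mu$ solutions, so there are at least $\sqrt\mu/N^2$ regions and there is no condensation. None of the results quoted in this paragraph is used below.

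\section{Structure of the solution space}\label{sec:main}

Distances are Hamming distances. A \emph{cluster} is a connected component of $\mathcal S$ when solutions at distance $1$ are joined; any other fixed step length would do. A \emph{region} is a nonempty union of clusters. Our estimates involve the polynomial
\[
h(x)=x-\theta\left[1-(1-x)^k\right].
\]
It is convex on $[0,1]$, with $h(0)=0$ and $h(1)=1-\theta$.

\begin{theorem}
Fix $k\ge2$, $\alpha>1/k$, $0<p<1$ and $0<r<r^*$. Let $0<a<b<1$ be constants such that
\begin{equation}\label{eq:cond}
1-\theta+\max\{h(a),h(b)\}<0.
\end{equation}
Then the following hold w.h.p.
\begin{enumerate}
\item[(i)] No two solutions have distance in $[aN,bN]$.
\item[(ii)] The number of solutions is $(1+o(1))\mu$.
\item[(iii)] The set $\mathcal S$ is partitioned into regions of diameter less than $aN$, any two of which are at distance more than $(b-a)N$.
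\item[(iv)] Each of these regions, and hence each cluster, has at most $d^{o(N)}$ solutions. The number of regions and the number of clusters are both $\mu^{1+o(1)}$.
\end{enumerate}
\end{theorem}

For any $0<a<b<1$, condition \eqref{eq:cond} holds for all $r$ sufficiently close to $r^*$. Indeed, at $\theta=1$ we have $h(x)=(1-x)^k-(1-x)<0$ on $(0,1)$. The Appendix shows that \eqref{eq:cond} also holds with $a=x_1$ and $b=x_2$ whenever these zeros exist.

\subsection{Counting sequences of solutions}

Let $\varepsilon=(\ln N)^{-1/3}$. Let $U$ be the event that every set $T$ of variables contains at most $[(|T|/N)^k+\varepsilon]M$ of the $M$ scopes. Hoeffding's inequality \cite{Hoeffding} says that a binomial variable with $M$ trials exceeds its mean by $\varepsilon M$ with probability at most $e^{-2\varepsilon^2M}$. By \eqref{eq:scope}, $U$ fails with probability at most $2^Ne^{-2\varepsilon^2M}\to0$.

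Consider a sequence of assignments $\sigma_1,\dots,\sigma_m$, not necessarily distinct. Call a variable \emph{new} in $\sigma_j$ if $\sigma_j$ gives it a value that it received in none of $\sigma_1,\dots,\sigma_{j-1}$. If $\sigma_j$ has $y_jN$ new variables, call $(y_1,\dots,y_m)$ the \emph{profile} of the sequence. Thus $y_1=1$, and a pair at distance $xN$ has profile $(1,x)$.

Given fewer than $m$ earlier assignments, we have
\begin{equation}\label{eq:code}
\#\{\text{assignments with at most $yN$ new variables}\}\le m^Nd^{yN}.
\end{equation}
To see this, label each variable either by an earlier assignment whose value it repeats or by the word ``new'', and then choose the values of the new variables.

\begin{lemma}
Fix $m$, and condition on any choice of scopes for which $U$ holds. The expected number of sequences of $m$ solutions with profile $(y_1,\dots,y_m)$ is at most
\[
d^{\,[h(y_1)+\dots+h(y_m)+o(1)]N},
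\]
where the $o(1)$ is uniform in the profile and the scopes.
\end{lemma}

\begin{proof}
By \eqref{eq:code}, at most $\prod_j m^Nd^{y_jN}$ sequences of assignments have this profile. Fix one of them. Applying $U$ to the set of variables that are not new in $\sigma_j$, we see that at least $[1-(1-y_j)^k-\varepsilon]M$ scopes contain a variable that is new in $\sigma_j$. On each of these scopes the tuple of $\sigma_j$ differs from the tuples of all earlier assignments. The forbidden sets are independent, so by \eqref{eq:tuples} all $m$ assignments are solutions with probability at most
\[
\prod_j q^{[1-(1-y_j)^k-\varepsilon]M}=\prod_j d^{-\theta[1-(1-y_j)^k-\varepsilon]N}.
\]
Multiply the two bounds, and note that $m^{mN}=d^{o(N)}$.
\end{proof}

There are at most $(N+1)^m=d^{o(N)}$ profiles, so summing over profiles changes only the $o(1)$. We now apply the Lemma three times.

\subsection{Clustering of solutions}

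\emph{Proof of (i).} By convexity and \eqref{eq:cond}, $h(1)+h(x)$ is bounded above by a negative constant on $[a,b]$. By the Lemma with $m=2$, the expected number of pairs of solutions at distance in $[aN,bN]$, given $U$, tends to $0$. Markov's inequality gives (i).

\medskip
\emph{Proof of (ii).} Put $\lambda=p/q$. Choose constants $\beta\in(1/k,\alpha)$ and $\delta\in(0,1)$ with $\lambda r\delta<\alpha-\beta$. Let $Y_s$ be the number of ordered pairs of solutions that agree on exactly $s$ variables, so that $X^2=\sum_{s=0}^NY_s$.

For $s\ge\delta N$, convexity gives $h(1-s/N)\le(1-\delta)h(1)$. The Lemma with $m=2$ then yields
\begin{equation}\label{eq:large}
\sum_{s\ge\delta N}\E(Y_s\ind_U)\le\mu^{2-\delta+o(1)}=o(\mu^2).
\end{equation}

For $s<\delta N$ we average over the scopes as well. By \eqref{eq:tuples} and \eqref{eq:scope}, two assignments that agree on $s$ variables both satisfy a random constraint with probability at most $q^2+(q-q^2)(s/N)^k=q^2[1+\lambda(s/N)^k]$. The number of such pairs is $d^{2N}B_s$, where $B_s=\binom Ns d^{-s}(1-1/d)^{N-s}$. Hence
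\begin{equation}\label{eq:small}
\E(Y_s)/\mu^2\le B_s\,e^{\lambda M(s/N)^k}.
\end{equation}
If $s\le N^{1-\beta}$, the exponent is at most $\lambda rN^{1-k\beta}\ln N\to0$. Since $\sum_sB_s=1$, these terms add up to at most $1+o(1)$. If $N^{1-\beta}<s<\delta N$, the exponent is at most $\lambda r\delta s\ln N$, and the right side of \eqref{eq:small} is at most
\[
\left(\frac{eN}{sd}\,N^{\lambda r\delta}\right)^s\le\left(eN^{\beta-\alpha+\lambda r\delta}\right)^s.
\]
The base tends to $0$ and $s\ge1$, so these terms add up to $o(1)$.

Altogether $\E(X^2\ind_U)\le(1+o(1))\mu^2$. The event $U$ depends only on the scopes, so \eqref{eq:mean} gives
\[
\E\left[(X-\mu)^2\ind_U\right]=\E(X^2\ind_U)-\mu^2P(U)=o(\mu^2).
\]
Chebyshev's inequality gives (ii).

\subsection{Size and number of clusters}

\emph{Proof of (iii).} Assume (i). Join two solutions when their distance is at most $(b-a)N$, and take the connected components. For large $N$ these are unions of clusters, and by construction they are more than $(b-a)N$ apart. Along a path in this graph, the distance from the starting point begins at $0$ and changes by at most $(b-a)N$ per step. It can neither enter the interval $[aN,bN]$ nor jump over it. Every component therefore has diameter less than $aN$.

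\medskip
\emph{Proof of (iv).} Fix $\eta\in(0,a)$. Since $h(0)=0$ and $h(a)<0$, convexity gives $h\le-c$ on $[\eta,a]$, where $c=\eta|h(a)|/a>0$. Fix an integer $m$ with $(m-1)c\ge1$. A profile with $y_2,\dots,y_m\in[\eta,a]$ satisfies
\[
h(y_1)+\dots+h(y_m)\le1-\theta-(m-1)c\le-\theta.
\]
By the Lemma and Markov's inequality, w.h.p.\ no sequence of $m$ solutions has such a profile.

Suppose that this is so, and let $R$ be any of the regions in (iii). Start with any $\sigma_1\in R$, and keep appending a member of $R$ with at least $\eta N$ new variables for as long as one exists. An appended solution differs from $\sigma_1$ on all its new variables, so it has fewer than $aN$ of them. The list must therefore stop before it has $m$ entries. At that point every member of $R$ has fewer than $\eta N$ new variables relative to the list, and \eqref{eq:code} gives
\[
|R|\le m^Nd^{\eta N}=d^{(\eta+o(1))N}.
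\]
Since $\eta$ is arbitrary, w.h.p.\ the largest region has $d^{o(N)}$ solutions. The numbers of regions and of clusters thus lie between $Xd^{-o(N)}$ and $X$, and (ii) completes the proof. \qed

\medskip
As in \cite{XZLG}, entropies are measured on the scale $N\ln N$. Under the hypotheses of the Theorem, every cluster has sub-exponential size on this scale, and the complexity satisfies
\[
\Sigma:=\frac{\ln(\text{number of clusters})}{N\ln N}\;\longrightarrow\;\alpha+r\ln(1-p)>0
\]
in probability. This is twice the limiting lower bound in \cite{XZLG}. W.h.p.\ no cluster holds more than a fraction $\mu^{-1+o(1)}$ of the solutions, so no bounded number of clusters holds a nonvanishing fraction. This applies at every fixed density in an interval ending at $r^*$. Hence no condensed phase lies between the clustered phase and the unsatisfiable phase.

\section{Conclusion and discussion}\label{sec:end}

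For $\alpha>1/k$ and densities just below $r^*$, we have derived the clustering of model RB and the absence of condensation from one first moment bound. Pairs at intermediate distance give the gap, pairs with large overlap give the main part of the variance estimate, and longer sequences give the size of the clusters.

The proof of (ii) does not use \eqref{eq:cond}. It therefore shows that $r^*$ is the satisfiability threshold for all $\alpha>1/k$ and $0<p<1$. The restriction to $U$ matters here: the unrestricted ratio $\E(X^2)/\mu^2$ diverges near $r^*$ when $kp<-\ln(1-p)$ \cite{LXZ}. Moreover, \eqref{eq:large} holds for every fixed $\delta\in(0,1)$. So for $\alpha>1/k$ and every $r<r^*$, two independent uniformly chosen solutions agree w.h.p.\ on only $o(N)$ variables.

The condition $\alpha>1/k$ enters only through the choice of $\beta$. Parts (i) and (iii) and the size bound in (iv) hold for every $\alpha>0$. Condition \eqref{eq:cond} is sufficient for clustering, and we do not claim that it locates the density at which clustering begins.

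\appendix
\section{Comparison with the annealed pair entropy}

Let $0<x<1$ and $u=(1-x)^k$. The weighted inequality of arithmetic and geometric means gives $q+pu=(1-u)q+u>q^{1-u}$. Substituting in \eqref{eq:f}, we get
\[
f(x)>\alpha(1+x)+r(2-u)\ln q=\alpha\,[1-\theta+h(x)].
\]
For $r<r^*$, both $f(0)=\alpha(1-\theta)$ and $f(1)=2\alpha(1-\theta)$ are positive. Any two zeros $x_1<x_2$ of $f$ in $[0,1]$ therefore lie in $(0,1)$, and \eqref{eq:cond} holds with $a=x_1$ and $b=x_2$.

Parts (i) and (iii) now give the forbidden distances, diameters and separations of \cite{XZLG}, with no loss at the endpoints. Part (ii) gives $X>\mu/N$. Part (iv) gives at most $N\sqrt\mu$ solutions per region and at least $\sqrt\mu/N^2$ regions.

The range of densities is also wider. For $k=2$ we have $1-\theta+h(x)=\theta x^2-(2\theta-1)x+1-\theta$. This is negative on a subinterval of $(0,1)$ as soon as $r/r^*>(2+\sqrt2)/4\approx0.8536$, for every $p$. The corresponding value in \cite{XZLG} is $0.8815$ at $p=0.4$.

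\end{document}
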